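# A Short Convergence Proof for Double-Loop Minimization of the Kikuchi Free Energy

Claude

*Autonomous unpublished manuscript*

## Abstract

Double-loop algorithms lower the Kikuchi free energy by repeatedly minimizing convex upper bounds. The main theorem of Heskes, Albers and Kappen (2003) asserts that every such algorithm converges to a local minimum. Taken literally this is false, already for four binary variables. Here we give a short proof of the theorem with the necessary qualifications. For almost all potentials, the iterates converge, for *every* bound and *every* starting point. For the usual entropy bounds and almost every starting point, the limit is a strict local minimum provided it has no zero entries, a proviso that always holds for the Bethe free energy. One difference quotient replaces the usual Łojasiewicz argument, and one quadratic identity replaces the stable manifold theorem.

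## 1 Introduction

Generalized belief propagation searches for stationary points of the Kikuchi free energy (Yedidia et al., 2001), but it may fail to settle down. Double-loop algorithms such as CCCP (Yuille, 2002) were designed to cure this. Heskes, Albers and Kappen (2003), HAK for short, treat a whole class of them. Their Theorem 4.1 promises convergence to a local minimum, and their Theorems 3.1 and 4.2 supply the bounds to which it is applied.

The argument in HAK shows that the free energy decreases and that fixed points are stationary. It does not show that the iterates converge, or that a limit is a minimum. Both claims can fail, so the literal statement has no proof. Our goal is to reach both conclusions, outside exceptional sets of measure zero, by a simpler route than the general theory of bound optimization offers.

Section 2 fixes the notation. In Section 3 we obtain both auxiliary theorems of HAK, in full, from one inequality. Section 4 contains the convergence theorem, its proof, and a comparison with earlier proofs. The examples in Section 5 show why exceptions are needed, and Section 6 says what remains open.

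## 2 The Free Energy and Its Bounds

All variables take finitely many values. The regions consist of outer clusters $\alpha\in U$ and variable subsets $\beta\in V$, where each $\beta$ lies in $n_\beta\ge1$ outer clusters. The polytope $\mathcal Q$ consists of the families $Q=\{Q_\gamma\}$ of distributions on the regions such that $Q_\beta$ is a marginal of $Q_\gamma$ whenever $\beta\subset\gamma$. Given real log potentials $\psi_\alpha$ and overcounting numbers $c_\gamma$, with $c_\alpha=1$ on $U$, the Kikuchi free energy is

$$F(Q)=-\sum_\alpha\sum_{X_\alpha}Q_\alpha(X_\alpha)\psi_\alpha(X_\alpha)-\sum_\gamma c_\gamma S_\gamma(Q_\gamma),$$

with $S_\gamma$ the entropy. In the Bethe case the variable subsets are disjoint and $c_\beta=1-n_\beta$.

Entropies are not differentiable at the boundary of $\mathcal Q$. We therefore split $\mathcal Q$ into finitely many "cells", according to which entries are zero. Each cell is open in an affine space, and $F$ is smooth on it. A point is *stationary* if the derivative of $F$ along its cell vanishes there. On the interior cell $\mathcal Q^\circ$, where all entries are positive, this is the usual notion.

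For real weights $w_\gamma$, and $Q$ vanishing wherever $Q'$ does, write

$$D_w(Q,Q')=\sum_\gamma w_\gamma\,\mathrm{KL}(Q_\gamma,Q'_\gamma).$$

For $Q'\in\mathcal Q^\circ$, this is the height at $Q$ of the function $-\sum_\gamma w_\gamma S_\gamma$ above its tangent plane at $Q'$. Every bound constructed in HAK is an *entropy bound*,

$$F_{\rm conv}(Q,Q')=F(Q)+D_{\tilde c-c}(Q,Q'),\tag{1}$$

specified by inner-loop overcounting numbers $\tilde c$ with $\tilde c_\alpha=1$ on $U$. We give it the value $+\infty$ if $Q$ is positive at a zero of $Q'$. The four choices are:

- $F_{\rm conv1}$, which replaces each negative $c_\beta$ by $0$;
- CCCP, which replaces each negative $c_\beta$ by $1$;
- $F_{\rm conv2}$, which replaces every $c_\beta$ by $0$;
- $F_{\rm conv3}$, which keeps negative numbers as far as convexity allows.

## 3 Convex Bounds

An *allocation* for $w$ is a matrix $A_{\gamma\beta}\ge0$, indexed by regions with $w_\gamma>0>w_\beta$ and zero unless $\gamma\supset\beta$, such that $\sum_\beta A_{\gamma\beta}\le w_\gamma$ and $\sum_\gamma A_{\gamma\beta}\ge|w_\beta|$.

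**Theorem 3.1** *If $w$ has an allocation, then $D_w\ge0$.*

**Proof.** Put $k_\gamma=\mathrm{KL}(Q_\gamma,Q'_\gamma)\geq 0$. For $\gamma\supset\beta$, consistency gives

$$k_\gamma-k_\beta=\sum_{x_\beta}Q_\beta(x_\beta)\,\mathrm{KL}\big(Q_\gamma(\cdot|x_\beta),Q'_\gamma(\cdot|x_\beta)\big)\ge0 .$$

Hence

$$\sum_{w_\beta<0}|w_\beta|k_\beta\le\sum_{\gamma,\beta}A_{\gamma\beta}k_\beta\le\sum_{\gamma,\beta}A_{\gamma\beta}k_\gamma\le\sum_{w_\gamma>0}w_\gamma k_\gamma.\qquad∎$$

With $w=c$, the conclusion says that $F$ lies above its tangent planes. So $F$ is convex on $\mathcal Q^\circ$, and by continuity on $\mathcal Q$. This is HAK's Theorem 3.1.

With $w=-c$ on $V$ and $w=0$ on $U$, it says that $F_{\rm conv2}\ge F$. Since $F_{\rm conv2}$ equals $-\sum_\alpha S_\alpha$ plus terms linear in $Q$, it is convex. This is HAK's Theorem 4.2.

## 4 Convergence of Double-Loop Algorithms

### 4.1 General Statement

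A *bound* is any function satisfying, for all $Q,Q'\in\mathcal Q$,

1. $F_{\rm conv}(Q,Q')\ge F(Q)$;
2. $F_{\rm conv}(Q,Q)=F(Q)$;
3. $F_{\rm conv}(\cdot,Q')$ is convex.

HAK also ask for two derivatives. We require less: whenever $Q$ and $Q^*$ share a cell, $F_{\rm conv}(Q,\cdot)$ is continuous at $Q^*$ as a function on $\mathcal Q$, and $F_{\rm conv}(\cdot,Q^*)$ is differentiable along that cell. The functions (1) satisfy this even on the boundary. A *run* is any sequence with

$$Q_{n+1}\in\operatorname*{argmin}_{Q\in\mathcal Q}F_{\rm conv}(Q,Q_n).$$

We call an entropy bound *regular* if $g=-\sum_\gamma\tilde c_\gamma S_\gamma$ has a positive definite Hessian on $\mathcal Q^\circ$ and the update maps $\mathcal Q^\circ$ into itself. This holds whenever $g+\epsilon\sum_\alpha S_\alpha$ is convex for some $\epsilon>0$. Indeed, $-\sum_\alpha S_\alpha$ has a positive definite Hessian, and slope $-\infty$ from any boundary point towards the interior.

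Thus the first three bounds in Section 2 are regular. So is $F_{\rm conv3}$, if need be after multiplying its negative $\tilde c_\beta$ by $1-\epsilon$, with $\epsilon$ arbitrarily small.

**Theorem 4.1** *Fix the regions and their overcounting numbers.*

*(a) For all potentials, every bound and every run, $F(Q_n)$ is non-increasing and all limit points are stationary.*

*(b) For almost all potentials, every run of every bound converges.*

*(c) Fix a regular entropy bound. For almost all potentials and almost all $Q_0\in\mathcal Q^\circ$, the limit is a strict local minimum of $F$ if it lies in $\mathcal Q^\circ$.*

Besides calculus and Fubini's theorem, the proof uses three textbook facts.

- The critical values of a $C^\infty$ map from an open subset of $\mathbb R^a$ to $\mathbb R^b$ form a null set (Sard, 1942).
- A real-analytic function on a connected open set vanishes either identically or only on a null set. Applied to minors, this shows that an analytic matrix function has its maximal rank almost everywhere.
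- Almost every point of a measurable set is a point of density one for that set (Lebesgue).

### 4.2 Limit Points Are Stationary

**Proof of (a).** For every $Q\in\mathcal Q$,

$$F(Q_{n+1})\le F_{\rm conv}(Q_{n+1},Q_n)\le F_{\rm conv}(Q,Q_n).\tag{2}$$

Taking $Q=Q_n$ shows that $F(Q_n)$ is non-increasing. It therefore tends to $F(Q^*)$ for any limit point $Q^*$. For $Q$ in the cell of $Q^*$, passing to the limit in (2) along a subsequence gives

$$F_{\rm conv}(Q^*,Q^*)=F(Q^*)\le F_{\rm conv}(Q,Q^*).$$

On this cell, $Q^*$ thus minimizes $F_{\rm conv}(\cdot,Q^*)$. By conditions 1 and 2 it also minimizes $F_{\rm conv}(\cdot,Q^*)-F$. Both derivatives vanish at $Q^*$, and hence so does that of $F$. ∎

### 4.3 Just One Limit Point

All limit points of a run are stationary and have the same free energy. Call two distinct stationary points with the same free energy a "tie". Since $\mathcal Q$ is compact, a run can fail to converge only if there is a tie. We can therefore forget about the algorithm and show that ties are rare.

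**Proof of (b).** Two distinct points of $\mathcal Q$ differ in some outer-cluster entry $e=(\alpha,X_\alpha)$. Fix $e$ and two cells $C,C'$, possibly equal. Fix all log potentials except $t=\psi_\alpha(X_\alpha)$, and write $F(Q)=F_0(Q)-tQ_e$. On the open part of $C\times C'$ where $Q_e\ne Q'_e$, consider

$$\rho(Q,Q')=\frac{F_0(Q)-F_0(Q')}{Q_e-Q'_e}=t+\frac{F(Q)-F(Q')}{Q_e-Q'_e}.\tag{3}$$

The first expression shows that $\rho$ is smooth and does not depend on $t$. At a tie, the numerator in the second expression vanishes together with its derivative. So $t$ is a critical value of $\rho$, and by Sard's theorem such $t$ form a null set.

The set of potentials admitting such a tie is measurable, being a projection of a $\sigma$-compact set. By Fubini's theorem it is null. There are only finitely many choices of $e$, $C$ and $C'$. ∎

### 4.4 The Limit Is a Minimum

Near a limit, the Hessian of $F$ evaluated on the *difference of two runs* can only decrease. If both runs tend to that limit, this quantity tends to zero, so it was never negative. We now make this precise.

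**Proof of (c).** Identify $\mathcal Q^\circ$ with an open convex subset of $\mathbb R^m$, and put $f=-\sum_\gamma c_\gamma S_\gamma$ and $h=g-f$. Then $\nabla F=\nabla f-\theta$, where $\theta\in\mathbb R^m$ is a surjective linear function of $\psi$. Condition 1 says that $h$ is convex. By regularity the update is an analytic map $T:\mathcal Q^\circ\to\mathcal Q^\circ$, with

$$\nabla g(TQ)=\theta+\nabla h(Q),\qquad DT(Q)=\nabla^2g(TQ)^{-1}\nabla^2h(Q).$$

Let $r$ be the maximal rank of $\nabla^2h$. Discard the values $\theta=\nabla f(Q)$ taken at points where $\nabla^2f$ is singular or $\nabla^2h$ has rank below $r$. The former are null by Sard's theorem, and the latter as the smooth image of a null set.

For the remaining $\theta$, interior stationary points are nondegenerate and hence countable. It suffices to show that such a point $Q^*$ is a strict local minimum if the starting points converging to it have positive measure.

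*Near the limit.* Let $G\succ0$ and $H\succeq0$ be the Hessians of $g$ and $h$ at the fixed point $Q^*$. The Hessian form of $F$ is $q(u)=u^\top(G-H)u$, and $M=DT(Q^*)=G^{-1}H$ has rank $r$. From $GM=H$ we get $(G-H)(I+M)=(G+H)(I-M)$, and therefore

$$q(u)-q(Mu)=(u-Mu)^\top(G+H)(u-Mu)>0\qquad(u\ne0).\tag{4}$$

The inequality is strict because $I-M=G^{-1}(G-H)$ is invertible. Hence $q(M'u)\le q(u)$ for all $u$ and all $M'$ close enough to $M$. Taking for $M'$ the average of $DT$ over a segment, we obtain

$$q(TQ-TQ')\le q(Q-Q')$$

for $Q,Q'$ in a small ball around $Q^*$.

Let $W$ be the set of starting points whose runs converge to $Q^*$ and stay in this ball from step $k$ on. For some $k$ it has positive measure. A non-increasing sequence with limit zero is non-negative, so

$$q(T^nQ-T^nQ')\ge0\qquad(Q,Q'\in W,\ n\ge k).\tag{5}$$

*All directions occur.* The matrix $M$ is similar to the symmetric matrix $G^{-1/2}HG^{-1/2}$. Thus $DT^n(Q^*)=M^n$ has rank $r$ for every $n\geq1$, and by analyticity every $DT^n$ has rank $r$ almost everywhere. Choose a density point $Q_0\in W$ where this holds, and put $Q_n=T^nQ_0$.

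By density, every unit vector is a limit of vectors $(Q-Q_0)/|Q-Q_0|$ with $Q\to Q_0$ in $W$. So (5) gives $q\ge0$ on the range of $DT^{n+1}(Q_0)$ for $n\ge k$. This range has dimension $r$ and lies in the range of $DT(Q_n)$, whose dimension is at most $r$. The two ranges coincide, so $q(DT(Q_n)u)\ge0$ for all $u$.

Letting $n\to\infty$ yields $q(Mu)\ge0$. By (4), $q(u)>0$ for all $u\ne0$. ∎

### 4.5 Related Work

Part (a) is known. Its proof is essentially that of Razaviyayn et al. (2013), applied within a cell, and it covers everything that the argument in HAK establishes. In Section 3 the allocation idea is HAK's; see also Heskes (2006) and the related conditions of Pakzad and Anantharam (2002) and Loh and Wibisono (2014). We have only merged two arguments into one. The simplifications we claim concern parts (b) and (c).

Lange et al. (2021) survey two standard routes to convergence of the iterates. The first shows that the steps tend to zero, deduces that the limit set is connected, and then assumes that stationary points are isolated (their Propositions 2.4–2.7). It needs a continuous, single-valued update. The second bounds the length of the run through the Łojasiewicz inequality (their Proposition 2.12). It needs uniformly strongly convex bounds with Lipschitz gradients, but where it applies it excludes no potentials. Neither set of hypotheses follows from HAK's.

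The proof of (b) needs no estimate on the steps, no uniqueness of minimizers, and not even condition 3. That generic functions have nondegenerate critical points with distinct values is a familiar principle of Morse theory. The quotient (3) gives distinct values directly, for linear perturbations and on all cells at once.

Avoidance of saddles is usually derived from the center-stable manifold theorem or a variant of it (Lee et al., 2019; Muşat and Boumal, 2026). The general theorem of Lee et al. also asks for an invertible Jacobian. Here $DT$ is typically singular everywhere, because $T$ depends only on the subset marginals. Identity (4) makes it unnecessary to construct an invariant manifold, and the rank count deals with the singularity. Following an indefinite quadratic form along pairs of orbits is an idea from hyperbolic dynamics (Lewowicz, 1980). In our setting the Hessian of the free energy itself serves as that form.

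## 5 Examples

### 5.1 The Bethe Free Energy

In the Bethe case the proviso in (c) is automatic. The estimate below resembles the one that Khoo et al. (2025) use to show that local minima are interior.

**Corollary 5.1** *Consider the Bethe free energy and a regular entropy bound with $\tilde c\ge c$, such as $F_{\rm conv1}$ or CCCP. For almost all potentials and almost all starting points, the run converges to a strict local minimum.*

**Proof.** We show that runs starting in $\mathcal Q^\circ$ stay away from the boundary. Put $\kappa_\beta=n_\beta+\tilde c_\beta\ge1$. Up to additive constants, the Lagrange conditions for $Q^+=TQ$ read

$$\log Q^+_\alpha=\psi_\alpha+\sum_{\beta\subset\alpha}\lambda_{\alpha\beta},\qquad \tilde c_\beta\log Q^+_\beta+\sum_{\alpha\supset\beta}\lambda_{\alpha\beta}=(\kappa_\beta-1)\log Q_\beta,$$

where $\lambda_{\alpha\beta}$ is a function of $x_\beta$. Write $\|\cdot\|$ for maximum minus minimum. Since the subsets are disjoint, marginalizing $Q_\alpha^+$ gives $\|\log Q^+_\beta-\lambda_{\alpha\beta}\|\le\|\psi_\alpha\|$. The second condition then yields

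$$\kappa_\beta\|\log Q^+_\beta\|\le(\kappa_\beta-1)\|\log Q_\beta\|+\sum_{\alpha\supset\beta}\|\psi_\alpha\|.$$

So $\|\log Q_\beta\|$ is bounded along the run, and with it $\|\lambda_{\alpha\beta}\|$ and $\|\log Q_\alpha\|$. ∎

### 5.2 Why Exceptions Are Needed

**The literal theorem fails.** Take the Bethe free energy of four fully connected spins $x_i=\pm1$, with $\psi_{ij}=Jx_ix_j$ and $\tau=\tanh J>1/2$. Write

$$Q_{ij}=\tfrac14(1+m_ix_i+m_jx_j+s_{ij}x_ix_j).$$

If $Q'$ has all $m_i=0$, the linearized entropies in $F_{\rm conv1}(\cdot,Q')$ are constant. Minimizing edge by edge then gives the consistent point $Q^*$ with $m_i=0$ and $s_{ij}=\tau$. The run from the uniform point $Q^{\rm u}$ therefore reaches $Q^*$ in one step and stays there.

For a displacement $(\delta m,\delta s)$, the Hessian form of $F$ at $Q^*$ satisfies

$$(1-\tau^2)\,q=\sum_{i<j}\delta s_{ij}^2+(1+\tau+2\tau^2)\sum_i\delta m_i^2-\tau\Big(\sum_i\delta m_i\Big)^2.$$

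At $\delta m=(1,1,1,1)$ and $\delta s=0$, the right side equals $4(1-\tau)(1-2\tau)<0$. All other eigenvalues are positive, so $Q^*$ is a nondegenerate saddle. It persists under small changes of $\psi$ and remains a fixed point. Exceptional starting points thus occur for an open set of potentials.

**Part (c) fails for general bounds.** Let $\psi$ be close to the potentials above, with saddle $Q^*_\psi$, and let $v(Q')$ be the gradient of $F_{\rm conv1}(\cdot,Q')$ at $Q^*_\psi$. Take smooth functions $\phi,\chi$ with values in $[0,1]$ and disjoint compact supports in $\mathcal Q^\circ$, equal to $1$ near $Q^*$ and near $Q^{\rm u}$ respectively. Define

$$F_{\rm conv}(Q,Q')=F_{\rm conv1}(Q,Q')+\chi(Q')\phi(Q)\big[\epsilon-v(Q')\cdot(Q-Q^*_\psi)\big].$$

For the unperturbed potentials, $v(Q^{\rm u})=0$. By shrinking the support of $\chi$ and the range of $\psi$, we can therefore ensure that $|v|\operatorname{diam}\mathcal Q\le\epsilon$ on that support.

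The added term is then non-negative, vanishes for $Q=Q'$, and has Hessian $O(\epsilon)$ in $Q$. Since $F_{\rm conv1}$ is strongly convex in $Q$, for small $\epsilon$ we obtain a strictly convex bound. Wherever $\chi(Q')=1$, its gradient at $Q^*_\psi$ is zero. A whole neighborhood of $Q^{\rm u}$ is sent to the saddle and remains there.

**Part (b) fails for special potentials.** Take one outer cluster $\{1,2\}$ with $\psi=0$, and the subset $\{2\}$ with overcounting number $-1$. By Section 3, $F$ is convex, so it is its own bound. Every distribution with $x_1$ uniform given $x_2$ minimizes it, and a run may alternate between two of these.

## 6 Discussion

The promise of convergence to a local minimum splits into two claims. Convergence comes from the free energy alone: generically it has no ties, so a descending run has only one possible limit. Minimality depends on the bound. A contrived bound can steer an open set of starting points into an interior saddle, whereas for generic potentials a regular entropy bound cannot.

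Two cases are covered by (a) and (b) but not by (c): limits with zero entries, which we have excluded only in the Bethe case, and entropy bounds that are not regular. We make no claim of minimality there. As in HAK's theorem, the inner loop is assumed to be solved exactly.
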